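# On the master field of the Harish-Chandra–Itzykson–Zuber integral and its von Neumann algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large $N$, the correlation functions of the integral $\int DU\exp\frac Ns\,{\rm Tr}\,AUBU^\dagger$, with $A$ and $B$ bounded and Hermitian, are described by a pair of operators $(a,b)$. We prove that this pair generates the free group factor $L(F_2)$ at every real coupling, provided the limiting spectra have no atoms and obey a lower bound on the mass of small intervals. Any finite number of cuts with a positive density and square-root edges is allowed, and no convexity is assumed. Under one more condition on the spectra, met by the same examples, $b$ is obtained from $a$ and a free semicircular variable by solving an explicit differential equation, and chains or trees of $n$ coupled matrices generate $L(F_n)$.

## 1. Introduction and notations

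### 1.1. Aim and plan of the paper

The integral
$$I(A,B;s)=\int_{U(N)}DU\,\exp\frac Ns\,{\rm Tr}\,AUBU^\dagger \tag{1.1}$$
of Harish-Chandra, Itzykson and Zuber [1,2] couples neighbouring matrices in most solvable multi-matrix models. Zinn-Justin and Zuber [3] asked for a systematic description of its large $N$ limit, and singled out its correlation functions as the harder part of the problem.

The free energy is governed by Matytsin's fluid [4], as proved by Guionnet and Zeitouni [5,6], and this fluid can now be computed numerically [7]. The correlation functions are known at finite $N$ from the work of Morozov and of Eynard and Prats Ferrer [8,9]. Their large $N$ limit was studied by Belinschi, Guionnet and Huang [10]. It defines a *master field*, a pair $(a,b)$ of non-commuting operators. We ask whether this field is free after a change of variables. Can it be written as a function of two free variables, which can in turn be recovered from it?

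For small perturbations of Gaussian models, the positive answer is the free transport theorem of Guionnet and Shlyakhtenko [11]. It was extended to convex potentials by Dabrowski, Guionnet and Shlyakhtenko and by Jekel [12,13]; see also [14]. These changes of variables are continuous. They preserve the $C^*$-algebra, which has no non-trivial projections [15], so they cannot produce a spectrum with several cuts. Non-convex models at low temperature are studied in [16]. We know of no isomorphism theorem in which both spectra have several cuts and the coupling is not small.

We prove such a theorem for (1.1) at all real couplings, under assumptions on the two spectra stated below. The change of variables is the deterministic flow attached to the heat equation, as in the work of Kim and Milman [17] and Jekel [13]. Without convexity, this flow is singular whenever a gap opens in the fluid or two parts of the fluid touch. The new point is that it remains invertible across these singularities. At time $\delta$ after a singularity, the squared distance between two competing solutions is $O(\delta^5)$, whereas the instability has exponent at most $2+2\sqrt2<5$.

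Sec. 2 derives the fluid from the heat equation. Sec. 3 describes the region it occupies, and sec. 4 estimates its drift. The master field is built in sec. 5. Multi-matrix models are treated in sec. 6, and sec. 7 is a summary.

### 1.2. Notations

Let $A_N,B_N$ be Hermitian $N\times N$ matrices with uniformly bounded norms, whose spectral measures converge to $\mu,\nu$. Let $s\neq0$ be real. We write ${\rm tr}=\frac1N{\rm Tr}$, and draw $U$ from the probability measure proportional to the integrand of (1.1).

Along a subsequence,
$$E\,{\rm tr}\,\mathcal Q(A_N,UB_NU^\dagger)\longrightarrow\tau(\mathcal Q(a,b)) \tag{1.2}$$
for every non-commutative polynomial $\mathcal Q$. Here $a,b$ are self-adjoint elements of a von Neumann algebra with a faithful normal tracial state $\tau$. They generate the von Neumann algebra $W^*(a,b)$. The factor $L(F_n)$ is the algebra generated by $n$ free variables whose laws have no atoms [18]. Semicircular variables have variance 1, and $\|y\|_2^2=\tau(y^*y)$.

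A compactly supported probability measure $\mu$ is called **thick** if it has no atoms and the following holds for every $x$ and each sign. The mass $m(r)$ of the interval between $x$ and $x\pm r$ either vanishes for small $r$, or satisfies
$$m(r)/r^2\to\infty\qquad(r\to0). \tag{1.3}$$
We say that $\mu$ has **no pinch** if $\int d\mu(y)/|x-y|=\infty$ whenever $x$ is approached by the support from both sides.

*Examples.* Let $\mu$ be carried by finitely many disjoint compact intervals, on which it has a density at least $c\,{\rm dist}(x,Z)^\gamma$, with $Z$ finite and $0\le\gamma<1$. Then $\mu$ is thick. It has no pinch if $Z$ consists of endpoints. This covers uniform measures, hard edges, and all off-critical multi-cut equilibrium measures.

### 1.3. Statement of the results

**Theorem 1.** *Let $\mu$ and $\nu$ be thick. For every real $s\ne0$, the traces in (1.2) converge in probability along the whole sequence, and*
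$$W^*(a,b)\cong L(F_2).$$

Replacing $B$ by $B/s$ preserves our assumptions, so we set $s=1$ until sec. 6. Let $\rho_t$ and $u_t$, $0<t<1$, be the density and velocity of Matytsin's fluid between $\mu$ and $\nu$; they are constructed in sec. 2. Put
$$H_t(x)={\rm p.v.}\!\int\frac{\rho_t(y)\,dy}{x-y},\qquad v_t=u_t-H_t .$$

**Theorem 2.** *Let $\mu$ and $\nu$ be thick, and let $\mu$ have no pinch. Let $a$ have law $\mu$, and let $S$ be a semicircular variable free from $a$. In $W^*(a,S)$ there is exactly one path $y_t$ such that $y_t$ has law $\rho_t$ and*
$$\frac{dy_t}{dt}=\frac12\Big(\frac{y_t-a}{t}+v_t(y_t)\Big),\qquad \lim_{t\to0}\frac{y_t-a}{\sqrt t}=S. \tag{1.4}$$
*The limit $b=\lim_{t\to1}y_t$ exists, the pair $(a,b)$ is the master field, and $W^*(a,b)=W^*(a,S)$.*

Such equations are understood in integrated form, in the norm $\|\cdot\|_2$. For example, if $\nu$ is the law of $a+S$, then $v=0$ and $y_t=a+\sqrt t\,S$. In general, all correlation functions are determined by the single real function $v_t(x)$.

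We use one result on the asymptotics of (1.1): the limiting spectral measure of the bridge $X_t$ defined below depends only on $\mu$, $\nu$ and $t$ (see [5,6,10] and [19, Theorem 2.1]). It serves only to compare subsequences. Until sec. 5.3 we fix a subsequence along which (1.2) holds.

## 2. The heat equation

The equations of this section go back to [4,6]. We derive them in the form needed here.

### 2.1. The matrix bridge

Let $(\mathsf A,\mathsf B)$ be the pair $(A_N,UB_NU^\dagger)$, conjugated by an independent Haar unitary. Let $k_t(X,Y)\propto\exp(-N\,{\rm Tr}(X-Y)^2/2t)$ be the heat kernel on Hermitian matrices. Its generator is $\mathcal L=\Delta/2N$.

Let $X_t$ be the Brownian bridge from $\mathsf A$ to $\mathsf B$. At a fixed time,
$$X_t=(1-t)\mathsf A+t\mathsf B+\sqrt\theta\,\Gamma,\qquad\theta=t(1-t), \tag{2.1}$$
with $\Gamma$ an independent GUE matrix.

Let $\varphi_t(X)$ be the average of $k_t(\cdot,X)$ over the orbit of $A_N$. Let $\psi_t(X)$ be the average of $k_{1-t}(X,\cdot)$ over the orbit of $B_N$. The weight in (1.1) is a constant times $k_1(\mathsf A,\mathsf B)$. Hence $X_t$ is a Markov process with density proportional to $\varphi_t\psi_t$, and with transition kernel
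$$k_{t-r}(X,Y)\,\psi_t(Y)/\psi_r(X). \tag{2.2}$$
Its forward and backward drifts are
$$V_t=\frac1N\nabla\log\psi_t=\frac{P_t(X)-X}{1-t},\qquad W_t=-\frac1N\nabla\log\varphi_t=\frac{X-Q_t(X)}t,$$
where $P_t(X)=E[\mathsf B\mid X_t=X]$ and $Q_t(X)=E[\mathsf A\mid X_t=X]$.

Both $P_t$ and $Q_t$ are gradients of convex, conjugation invariant functions. Therefore each is obtained by applying to $X$ a bounded non-decreasing real function, which may depend on the spectrum of $X$.

### 2.2. Large $N$ limit

Let $c_t=(1-t)a+tb$ and $x_t=c_t+\sqrt\theta\,S$, where $S$ is semicircular and free from $(a,b)$. Let $\rho_t$ be the law of $x_t$, which has a density [20]. Define $p_t,q_t$ by $p_t(x_t)=\tau(b\,|\,x_t)$ and $q_t(x_t)=\tau(a\,|\,x_t)$.

**Lemma 1.** *The spectral measure of $X_t$ converges in probability to $\rho_t$. The function $p_t$ is non-decreasing, and for bounded continuous $\phi$,*
$$E\,{\rm tr}\,(P_t(X_t)-\phi(X_t))^2\to\int(p_t-\phi)^2\rho_t .$$
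*The same holds for $Q_t$ and $q_t$.*

*Proof.* Take first $A_N,B_N$ with simple spectra $a_j,b_j$. The ordered eigenvalues $\lambda$ of $X_t$ have density proportional to
$$e^{-N|\lambda|^2/2\theta}\,\det\big(e^{N\lambda_ia_j/t}\big)\,\det\big(e^{N\lambda_ib_j/(1-t)}\big).$$
Up to a constant, each determinant is the integral of the exponential of a linear form over the interlacing arrays with top row $\lambda$. It is thus log-concave, by Prékopa's theorem. The Brascamp–Lieb inequality [21] gives ${\rm Var}\,{\rm tr}\,\phi(X_t)\le\theta\|\phi'\|_\infty^2/N^2$. This extends to repeated eigenvalues by continuity.

Condition on $(\mathsf A,\mathsf B)$ in (2.1) and use asymptotic freeness [18]. Up to $o(1)$, the moments of $X_t$ and those of $C_t=(1-t)\mathsf A+t\mathsf B$ are related by a triangular polynomial map. So ${\rm tr}\,C_t^k\to\tau(c_t^k)$ in probability, for every $t$.

These traces are homogeneous polynomials in $(1-t,t)$, so their coefficients converge too. Hence ${\rm tr}\,\mathsf BC_t^k\to\tau(bc_t^k)$. A second use of asymptotic freeness gives ${\rm tr}\,\mathsf B\phi(X_t)\to\int\phi\,p_t\rho_t$ in $L^1$. Conditioning on $X_t$, we may replace $\mathsf B$ by $P_t(X_t)$ here.

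Write $P_t(X_t)=p^N(X_t)$ with $p^N$ random, bounded and non-decreasing. Along a subsequence where these limits hold almost surely, every Helly limit of $p^N$ equals $p_t$ almost everywhere for $\rho_t$. Since $\rho_t$ has no atoms, the claim follows. ∎

Let $G_t$ be the Cauchy transform of $\rho_t$. Put $\Omega=\{(t,x):\rho_t(x)>0\}$, with slices $\Omega_t$. We recall Biane's results [20].

* $G_t$ extends continuously to the real axis, with $G_t(x+i0)=H_t-i\pi\rho_t$ and $|G_t|\le\theta^{-1/2}$.
* With $\omega=z-\theta G_t(z)$, one has $\tau((z-x_t)^{-1}|\,a,b)=(\omega-c_t)^{-1}$.
* $x\in\Omega_t$ if and only if $\omega+\theta\,\tau((\omega-c_t)^{-1})=x$ has a solution with ${\rm Im}\,\omega>0$. This solution is $x-\theta G_t(x+i0)$, and it satisfies $\theta\,\tau(|\omega-c_t|^{-2})=1$.

The $\omega$-derivative of the left side of the equation for $\omega$ has positive real part at the solution. So $\Omega$ is open and $\omega$ is real analytic on it. Limits of solutions are solutions, so $\rho$ is continuous on $(0,1)\times\mathbb R$.

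Taking imaginary parts gives $p_t=\theta\,\tau(b|\omega-c_t|^{-2})$ and $q_t=\theta\,\tau(a|\omega-c_t|^{-2})$. These are analytic on $\Omega$, and $(1-t)q_t+tp_t=x-2\theta H_t$. Define
$$v_t=\frac{p_t-x}{1-t},\qquad w_t=\frac{x-q_t}t,\qquad u_t=\frac{v_t+w_t}2 . \tag{2.3}$$
Then $v=u-H$ and $w=u+H$.

For $x\in\Omega_t$ and $L>0$, the Cauchy–Schwarz inequality gives
$$\sqrt\theta\,|G_t(x)|\le L^{-1}+\tau\big(1_{|c_t-{\rm Re}\,\omega|\le L\sqrt\theta}\big)^{1/2}.$$
Since $\mu$ and $\nu$ have no atoms, it follows that
$$\sqrt\theta\,\sup_{\Omega_t}|G_t|\to0\qquad(t\to0\ \text{or}\ t\to1). \tag{2.4}$$

### 2.3. Conservation laws

We have $\partial_t\varphi=\mathcal L\varphi$ and $\partial_t\psi=-\mathcal L\psi$. Integration by parts gives
$$\frac d{dt}E\,\Phi(X_t)=E\Big\langle\nabla\Phi,\frac{V+W}2\Big\rangle,\qquad\frac{d^2}{dt^2}E\,\Phi(X_t)=E\big[\nabla^2\Phi(V,W)+\mathcal L^2\Phi\big].$$
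Take $\Phi={\rm tr}\log(z-X)$ and put $g={\rm tr}(z-X)^{-1}$. Then $\mathcal L\Phi=-g^2/2$ and $\mathcal L^2\Phi=g^2\partial_zg+O(N^{-2})$. By Lemma 1,
$$\partial_t\!\int\!\log(z-x)\,\rho=-\!\int\!\frac{u\rho}{z-x},\qquad\partial_t^2\!\int\!\log(z-x)\,\rho=\partial_z\Big(\int\!\frac{vw\rho}{z-x}+\frac{G^3}3\Big).$$
Take the jumps across the real axis and use $vw=u^2-H^2$. This gives
$$\partial_t\rho+\partial_x(\rho u)=0,\qquad\partial_t(\rho u)+\partial_x\Big(\rho u^2-\frac{\pi^2}3\rho^3\Big)=0. \tag{2.5}$$
So $f=u+i\pi\rho$ solves $\partial_tf+f\partial_xf=0$ on $\Omega$.

## 3. The region occupied by the fluid

From now on $\mu$ and $\nu$ are thick. We use the conformal structure defined by the Burgers equation, an idea from the theory of limit shapes [22,23]. The absence of holes was proved in [10].

### 3.1. Uniformization

Put $\alpha=x-tf$ and $\beta=x+(1-t)f$. Both $d\alpha$ and $d\beta$ are multiples of
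$$dx-f\,dt=(1-t)\,d\alpha+t\,d\beta .$$
At each point one of them is therefore a local complex coordinate. This makes $\Omega$ a Riemann surface on which $\alpha$ and $\beta$ are holomorphic. Moreover
$${\rm Im}\,\beta=(1-t)\pi\rho,\qquad-{\rm Im}\,\alpha=t\pi\rho,\qquad x=(1-t)\alpha+t\beta. \tag{3.1}$$

Let $\Delta_0$ be the interior of a Jordan curve contained in $\Omega$. The map $f$ on $\Delta_0\cap\Omega$ is open, and it is proper over a thin strip $0<{\rm Im}\,f<\epsilon$. If $\Delta_0\not\subset\Omega$, its image meets this strip and so contains it. This is impossible, since $f$ is bounded there. Hence every component $\mathcal O$ of $\Omega$ is simply connected. As it carries the non-constant function $f$ with ${\rm Im}\,f>0$, it is conformal to a half-plane ${\rm Im}\,\zeta>0$.

The positive harmonic functions ${\rm Im}\,\beta$ and $-{\rm Im}\,\alpha$ are Poisson integrals of measures $\sigma_0$ and $\sigma_1$ on the circle $\mathbb R\cup\infty$. Their product $\pi^2\theta\rho^2$ tends to zero at the boundary, by (2.4). On approaching an atom of one measure, Harnack's inequality for the other function would keep this product bounded below. So there are no atoms, and
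$${\rm Im}\,\beta=\int\frac{{\rm Im}\,\zeta\;d\sigma_0(y)}{|\zeta-y|^2},\qquad-{\rm Im}\,\alpha=\int\frac{{\rm Im}\,\zeta\;d\sigma_1(y)}{|\zeta-y|^2}. \tag{3.2}$$
Off ${\rm supp}\,\sigma_0$, the function $\beta$ is real and analytic on the boundary, with $\beta'>0$. Off ${\rm supp}\,\sigma_1$, the same holds for $\alpha$, with $\alpha'<0$.

At $\sigma_0$-almost every point, ${\rm Im}\,\beta$ stays bounded below along the normal. By (3.1) and the bound on $G_t$, this forces $t\to0$. Likewise $t\to1$ along the normal at $\sigma_1$-almost every point.

Points of these two kinds cannot alternate around the circle. Otherwise, in the strip $(0,1)\times\mathbb R$, a curve with both ends at $t=0$ would cross exactly once a curve with both ends at $t=1$. So $\sigma_0$ and $\sigma_1$ are carried by complementary arcs.

### 3.2. Boundary data

The function $K(t,x)=\int_{-\infty}^x\rho_t$ is continuous on $[0,1]\times\mathbb R$. By (2.5), $\pi\,dK={\rm Im}(f\,dx-\frac12f^2dt)$, which integrates to
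$$\pi K=-{\rm Im}\!\int\!\alpha\,d\beta+{\rm Re}\,\alpha\;{\rm Im}\,\beta+{\rm const}.$$
Consider an interval disjoint from ${\rm supp}\,\sigma_0$. By Stieltjes inversion, the normal limits of $K$ on it satisfy $dK=\beta'd\sigma_1$. At $\sigma_1$-almost every $y$ we have $(t,x)\to(1,\beta(y))$, because $|x-\beta|=O(\sqrt{1-t})$. Hence
$$\nu\big([\beta(y),\beta(y')]\big)=\int_y^{y'}\beta'\,d\sigma_1 \tag{3.3}$$
for $y<y'$ in the interval and in ${\rm supp}\,\sigma_1$. It then holds for all points between two such points. By symmetry, $\mu$ is related in the same way to $|\alpha'|\sigma_0$.

**Lemma 2.** *The supports of $\sigma_0$ and $\sigma_1$ are disjoint. The map $(t,x)$ extends continuously to the boundary circle, and $t=j$ exactly on ${\rm supp}\,\sigma_j$, for $j=0,1$.*

*Proof.* Suppose the supports meet. Up to the reflection $x\to-x$, we may assume that they meet at $0$, with $\sigma_0$ on the negative axis and $\sigma_1$ on the positive axis. The limits $\beta(0+)$ and $\alpha(0-)$ are finite, because $x$ is bounded. Put
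$$\mathcal B(r)=\beta(r)-\beta(0+),\qquad\mathcal A(r)=\alpha(-r)-\alpha(0-)=\int\frac{r\,d\sigma_1(y)}{y(y+r)}.$$
Since $\beta'$ decreases on the positive axis, $y\beta'(y)\le\mathcal B(y)$. By (3.3),
$$0<\nu\big([\beta(0+),\beta(r)]\big)\le\mathcal B(r)\int_0^r\frac{d\sigma_1}y\le2\mathcal A(r)\mathcal B(r).$$
Thickness of $\nu$ gives $\mathcal A/\mathcal B\to\infty$ as $r\to0$. Thickness of $\mu$ gives $\mathcal B/\mathcal A\to\infty$, a contradiction.

Now let $y\in{\rm supp}\,\sigma_1$. By (3.3) and thickness, $\int d\sigma_1(y')/(y-y')^2=\infty$. Fatou's lemma gives $-{\rm Im}\,\alpha/{\rm Im}\,\zeta\to\infty$ as $\zeta\to y$, while ${\rm Im}\,\beta/{\rm Im}\,\zeta$ stays bounded. So $(t,x)\to(1,\beta(y))$. The case of $\sigma_0$ is symmetric.

Off both supports, $(t,x)$ is analytic up to the boundary. There $t=|\alpha'|/(|\alpha'|+\beta')\in(0,1)$. ∎

We place $\infty$ between the two supports, so that their convex hulls $J_0,J_1$ are disjoint compact intervals. Then
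$$m_{\mathcal O}:=\mu(\alpha(J_0))=\nu(\beta(J_1))=\iint\frac{d\sigma_0(y)\,d\sigma_1(y')}{(y-y')^2}.$$
Since $|\zeta-y||\zeta-y'|\ge|y-y'|\,{\rm Im}\,\zeta$, equations (3.1) and (3.2) give
$$\pi^2\theta\rho^2\le m_{\mathcal O}\quad\text{on }\mathcal O. \tag{3.4}$$

### 3.3. The number of components

**Lemma 3.** *$\Omega$ has finitely many components. They are in the same order on every slice.*

*Proof.* On the boundary circle of $\mathcal O$, the values of $K$ fill an interval $[k_-,k_+]$ of length $m_{\mathcal O}$. Since $\partial_xK>0$ inside, $K(\mathcal O)=(k_-,k_+)$.

The boundary arcs with $0<t<1$ carry only countably many values of $K$. For any other $k\in(k_-,k_+)$, the set of times attained on $\mathcal O\cap\{K=k\}$ is non-empty, open and closed in $(0,1)$. So on every slice, $\mathcal O$ occupies the quantiles $(k_-,k_+)$, up to a countable set. This orders the components.

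On compact time intervals, $\partial\mathcal O$ consists of finitely many analytic arcs on which $\rho$ vanishes. So (2.5) also holds for $\rho1_{\mathcal O}$, and the centre of mass of $\mathcal O$ is an affine function of $t$.

Suppose there are infinitely many components. Their quantile intervals accumulate at some $k_*$, say from the right. Their centres of mass then decrease to an affine function $\ell(t)$. All the fluid with quantile above $k_*$ lies to the right of $\ell$.

Take the union of the components with quantiles in $(k_*,k_*+m)$, where $k_*+m$ is an endpoint of one of the intervals, and let $m\to0$. The distance from $\ell$ to the centre of mass of this union is affine in $t$. By thickness it is $o(\sqrt m)$ at $t=0$ and at $t=1$. At $t=\frac12$ the density is at most $2\sqrt m/\pi$ by (3.4), so the distance is at least $\pi\sqrt m/4$. This is a contradiction. ∎

## 4. Regularity of the drift

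### 4.1. Edges, cusps and tacnodes

**Lemma 4.** *There is a set $\mathcal S\subset(0,1)$, with no accumulation point in $(0,1)$, with the following properties.*

*(a) $v_t$ is Lipschitz on $\Omega_t$, uniformly for $t$ in compact subsets of $(0,1)\setminus\mathcal S$.*

*(b) Let $t_c\in\mathcal S$, and let $\delta=t-t_c>0$ be small. Let $\gamma$ be a measure on $\mathbb R^2$ with both marginals $\rho_t$, and put $D=\iint(x-x')^2d\gamma$. Then*
$$\iint(x-x')\big(v_t(x)-v_t(x')\big)\,d\gamma\le\min\Big(\frac{4.9}\delta\,D,\ CD^{4/5}\Big), \tag{4.1}$$
*with $C$ independent of $\delta$ and $\gamma$.*

*Proof.* On compact time intervals $v$ is bounded, and it is analytic inside $\Omega$. So it suffices to work near a point $(t_c,x_c)\in\partial\Omega$ with $0<t_c<1$. By Lemmas 2 and 3, this point is the image of boundary points of the half-planes, lying off the supports.

At such a boundary point $f=\beta-\alpha$ is a local coordinate, since $f'>0$. After a translation and a Galilean transformation, $x_c=0$ and $f=0$ there. The nearby points of the half-plane are the solutions of
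$$x=\delta f+\phi(f),\qquad{\rm Im}\,f>0,\quad\delta=t-t_c .$$
Here $\phi(f)=\phi_kf^k+\cdots$ is real analytic, with $k\ge2$ and $\phi_k\neq0$. It is not identically zero, because $t$ is not constant.

A point $(t,x)$ carries only one value of $f$. If $k\ge4$, there would be two solutions for $\delta=0$ and one sign of $x$. So $k$ is 2 or 3. On the slice $\delta=0$, a branch with $k=2$ fills one side of $x_c$, and a branch with $k=3$ fills both. Different branches are disjoint, which leaves three cases.

We write "Lip" for a function of $x$ whose Lipschitz constant is bounded near $(t_c,x_c)$. We shall use Schwarz reflection in the following form. If a uniformly bounded holomorphic function on a half-disc has real boundary values, these values are Lip.

*Edge: one branch with $k=2$.* Suppose the fluid lies on the right, and put $c=|\phi_2|^{-1/2}$. Its boundary is the critical value $e(t)=c^2\delta^2/4+O(\delta^3)$. The half-sum and the discriminant of the two small roots are analytic in $(t,x)$. Hence $u$ is analytic, $u(t,e(t))=\dot e(t)$, and
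$$\pi\rho=\tilde c(t,x)\sqrt{x-e(t)},$$
with $\tilde c$ analytic and $\tilde c(t_c,0)=c$. The function $G_t(z)-\tilde c(t,z)\sqrt{e-z}$ has real boundary values. So $H$, and therefore $v$, is Lip on $\Omega_t$.

*Tacnode: two branches with $k=2$.* Their boundaries $e_-\le e_+$ must be tangent, so the same Galilean frame serves for both. The gap has width
$$g=e_+-e_-=\tfrac14(c_+^2+c_-^2)\,\delta^2+O(\delta^3).$$
Subtracting both square roots from $G_t$, we get
$$H=\tilde c_+\sqrt{(e_+-x)_+}-\tilde c_-\sqrt{(x-e_-)_+}+{\rm Lip}.$$
We may freeze $\tilde c_\pm$ at $x=e_\pm$, since the error is Lip. For $x'<x$ in $\Omega_t$ on opposite sides of the gap,
$$\frac{v(x)-v(x')}{x-x'}\le C+\frac{\dot g}{x-x'}+\frac{\tilde c_++\tilde c_-}{\sqrt{x-x'}}\le\frac{2+2\sqrt2+o(1)}\delta .$$
Here we used $x-x'\ge g$ and $c_++c_-\le\sqrt{2(c_+^2+c_-^2)}$. For $x,x'$ both on the right, the quotient is at most
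$$C+\frac{\tilde c_-}{\sqrt{x-e_-}+\sqrt{x'-e_-}}\le\frac{1+o(1)}\delta,$$
and similarly on the left.

Let $d(x)$ be the distance to the middle of the gap. Since $\dot g\le C\sqrt g$, all these quotients are also at most $C\max(d(x),d(x'))^{-1/2}$. Moreover $\rho\le Cd^{1/2}$.

*Cusp: one branch with $k=3$.* Let $\phi_3=-h^3<0$ first. By the Chester–Friedman–Ursell normal form [24], there is a real analytic change of variable $f=f(\xi,t)$ such that
$$x=x_0(t)+\lambda(t)\,\xi-\xi^3,\qquad\partial_\xi f(0,t_c)=1/h,\qquad\lambda=\delta/h+O(\delta^2).$$
The cubic maps the region $\{{\rm Im}\,\xi>0,\ ({\rm Im}\,\xi)^2>3({\rm Re}\,\xi)^2-\lambda\}$ conformally onto the upper half-plane. So $f(t,\cdot)$ extends holomorphically to an upper half-disc, with real boundary values outside $\Omega_t$. Then $G_t+f$ has real boundary values, and $v=2u+{\rm Lip}$.

For $x\in\Omega_t$, the roots of the cubic are $\xi$, $\bar\xi$ and a real root $-\eta$. They satisfy
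$$x-x_0=\eta^3-\lambda\eta,\qquad({\rm Im}\,\xi)^2=\tfrac34\eta^2-\lambda>0 .$$
The sum of $f$ over the three roots is analytic in $(t,x)$. Hence $v=-f(-\eta,t)+{\rm Lip}$. For $\delta>0$,
$$\frac{x-x'}{\eta-\eta'}\ge\frac{\eta^2+\eta'^2}2-\lambda\ge\max\Big(\frac\lambda3,\frac{\eta^2+\eta'^2}8\Big).$$
In a small enough neighbourhood, the difference quotients of $v$ are therefore at most $4/\delta$.

Put $d(x)=|x-x_0|$, which lies between $|\eta|^3/4$ and $|\eta|^3$. The quotients are also at most $C\max(d(x),d(x'))^{-2/3}$, and $\rho\le Cd^{1/3}$.

If $\phi_3>0$, the same argument extends $f$ to a lower half-disc. There $G_t-f$ has real boundary values, so $v$ is Lip.

*Conclusion.* Tacnodes and cusps are isolated. Let $\mathcal S$ be the set of times of the tacnodes and of the cusps with $\phi_3<0$. Part (a) follows by compactness.

For (b), let $d$ be the distance to the nearest of the centres used above. There are finitely many. Since $2+2\sqrt2<4.9$, we have shown that on $\Omega_t$
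$$\frac{v_t(x)-v_t(x')}{x-x'}\le\min\Big(\frac{4.9}\delta,\ \frac C{\max(d(x),d(x'))^{2/3}}\Big),\qquad\rho_t\le Cd^{1/3}.$$
This gives the first bound in (4.1).

For the second, consider the pairs $(x,x')$ within distance $\epsilon$ of one centre. They have mass $O(\epsilon^{4/3})$, and the integrand there is at most $C\epsilon^{4/3}$. The other pairs contribute at most $C\epsilon^{-2/3}D$. Take $\epsilon=D^{3/10}$. ∎

### 4.2. Small times

**Lemma 5.** *If $\mu$ has no pinch, $v_t$ is Lipschitz on $\Omega_t$, uniformly for small $t$.*

*Proof.* For a component $\mathcal O$, let $I=\alpha(J_0)$. Near $J_0$ we use $\alpha$ as a coordinate. By (3.2) and the analogue of (3.3),
$$\beta(\alpha)=\int_I\frac{d\mu(y)}{\alpha-y}+\text{a function real analytic near }I.$$

We first show that the intervals $I$ of different components are disjoint. By the ordering, they can share only an endpoint. Suppose $e$ is the right end of $I$ and the left end of $I'$. As there is no pinch, we may assume $\int_Id\mu(y)/(e-y)=\infty$.

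Real $\alpha\downarrow e$ then parametrizes a boundary arc of $\mathcal O$, on which $t\to0$ and $(x-e)/t\ge\beta-e\to+\infty$. Real $\alpha\uparrow e$ parametrizes a boundary arc of $\mathcal O'$, on which $t\to0$ and $(x-e)/t\le\beta-e\le C$. Both arcs attain all small times. This contradicts the order of the components.

Now fix complex neighbourhoods $\mathcal V'\Subset\mathcal V$ of $I$, convex, symmetric about the real axis, and away from the other intervals. Put $Z_t(\alpha)=(1-t)\alpha+t\beta(\alpha)$ for $\alpha\in\mathcal V$ with ${\rm Im}\,\alpha<0$.

As $t\to0$, $Z_t$ tends to the identity away from $I$. Also ${\rm Im}\,Z_t\ge{\rm Im}\,\alpha$. Hence, for small $t$, $Z_t$ is proper of degree one over the lower half of $\mathcal V'$. Let $\alpha_t(z)$ be its inverse, and put $F_t(z)=(z-\alpha_t(z))/t$.

Let $z$ tend to a real $x$. If $(t,x)\in\mathcal O$, then $F_t(z)\to f(t,x)$, because $Z_t$ is open at the corresponding point. Otherwise all limit points of $\alpha_t(z)$ are real, and ${\rm Im}\,F_t\to0$.

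So $F_t-G_t$ has real boundary values. It extends holomorphically to $\mathcal V'$ and equals $v_t$ on the slice of $\mathcal O$. On a fixed contour around $I$, we have $F_t\to\beta(z)-z$ and $G_t$ stays bounded. Cauchy's estimate gives the Lipschitz bound near $I$. Between different intervals it is enough that $v_t$ is bounded. ∎

## 5. The master field

### 5.1. A deterministic flow

Fix $r\in[0,1)$. As a density in $Y$, the kernel (2.2) solves the continuity equation with velocity $\frac1{2N}\nabla\log(\psi_t/k_{t-r})$. It is therefore transported by the flow
$$\frac{dY_t}{dt}=\frac12\Big(\frac{Y_t-X_r}{t-r}+V_t(Y_t)\Big),\qquad r<t<1 .$$
At finite $N$ this vector field is Lipschitz on compact time intervals. Start from $Y_{t_1}=X_{t_1}$ at some $t_1\in(r,1)$, and solve in both directions. Then $(X_r,Y_t)$ has the law of $(X_r,X_t)$ for every $t$.

Outside an event of vanishing probability, on which we set them to zero, these matrices are uniformly bounded on compact time intervals. Pass to a tracial ultraproduct $\mathcal M$ of the algebras of random matrices, with trace $E\,{\rm tr}$. We obtain elements $x,y_t\in\mathcal M$. The law of $x$ is $\rho_r$, or $\mu$ if $r=0$, and the law of $y_t$ is $\rho_t$.

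Approximate $p_t(x)$ in $L^2(\rho_t\,dx\,dt)$ by continuous functions. Lemma 1 and dominated convergence then give
$$\frac{dy_t}{dt}=\frac12\Big(\frac{y_t-x}{t-r}+v_t(y_t)\Big). \tag{5.1}$$

Since $v=w-2H$, equation (2.4) gives
$$\|dy_t/dt\|=o\big((1-t)^{-1/2}\big)\qquad(t\to1). \tag{5.2}$$
So $y_1=\lim y_t$ exists, and $(x,y_1)$ has the limiting law of $(X_r,\mathsf B)$.

At the other end, $(y_t-x)/\sqrt{t-r}$ has derivative $v_t(y_t)/(2\sqrt{t-r})$. It therefore converges to some $S\in\mathcal M$ as $t\to r$. For the bridge,
$$\frac{X_t-X_r}{\sqrt{t-r}}=\sqrt{t-r}\;\frac{\mathsf B-X_r}{1-r}+\sqrt{\frac{1-t}{1-r}}\;\Gamma, \tag{5.3}$$
with $\Gamma$ a GUE matrix independent of $X_r$. Hence $S$ is semicircular and free from $x$.

### 5.2. No information is lost

At finite $N$ the flow is a diffeomorphism. This does not imply that its limit is invertible, because its modulus of continuity depends on $N$. The next lemma supplies the invertibility.

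**Lemma 6.** *The algebra $W^*(x,y_t)$ is the same for all $t\in(r,1]$. If $v_t$ is uniformly Lipschitz on $\Omega_t$ as $t\downarrow r$, this algebra equals $W^*(x,S)$.*

*Proof.* Let $\mathcal N\subset\mathcal M$ be a von Neumann subalgebra containing $x$. The amalgamated free product $\mathcal M*_{\mathcal N}\mathcal M$ contains two copies $y_t,y'_t$ of the solution, and
$$D(t):=\|y_t-y'_t\|_2^2=2\,\|y_t-\tau(y_t|\mathcal N)\|_2^2 .$$
So $D(t)=0$ if and only if $y_t\in\mathcal N$.

Let $\gamma_t(E\times E')=\tau(1_E(y_t)1_{E'}(y'_t))$. This is a probability measure with both marginals $\rho_t$, and $D=\iint(\xi-\xi')^2d\gamma_t$. By (5.1), for almost every $t$,
$$D'=\frac D{t-r}+\iint(\xi-\xi')\big(v_t(\xi)-v_t(\xi')\big)\,d\gamma_t . \tag{5.4}$$

Take $\mathcal N=W^*(x,y_{t_0})$ with $t_0\in(r,1]$. We show that $D$ vanishes identically.

*Earlier times.* Since $p_t$ is non-decreasing, (2.3) and (5.4) give $D'\ge-D/(1-t)$. So $D/(1-t)$ is non-decreasing. It tends to zero as $t\uparrow t_0$; for $t_0=1$ this follows from (5.2). Hence $D=0$ on $(r,t_0]$.

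*Later times.* Let $(r,t_*]$ be the largest interval on which $D=0$, and suppose $t_*<1$. If $t_*\notin\mathcal S$, Lemma 4(a) and Gronwall's lemma extend the interval.

If $t_*\in\mathcal S$, put $\delta=t-t_*$. We argue as in Nagumo's uniqueness criterion. The second bound in (4.1) gives $D'\le CD^{4/5}$, so
$$D\le C\delta^5 .$$
The first bound shows that $e^{-C\delta}\delta^{-4.9}D$ is non-increasing for small $\delta>0$. This quantity tends to zero with $\delta$, so it vanishes. Again the interval extends, a contradiction.

Thus $y_t\in W^*(x,y_{t_0})$ for all $t$ and $t_0$, which is the first claim.

The element $S$ belongs to this common algebra by its definition. Conversely, take $\mathcal N=W^*(x,S)$. Then $\tilde D=D/(t-r)$ tends to zero as $t\downarrow r$. By (5.4) and the Lipschitz bound, $\tilde D'\le C\tilde D$ near $r$. So $y_t\in\mathcal N$ for $t$ near $r$. ∎

### 5.3. Proof of Theorems 1 and 2

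Choose $r\in(0,1)\setminus\mathcal S$. By Lemmas 4(a) and 6, the limit of $(X_r,\mathsf B)$ generates $W^*(x,S)$. This algebra is $L(F_2)$, since $x$ and $S$ are free and their laws have no atoms.

Now exchange $A$ and $B$, which reverses time, and apply the first claim of Lemma 6 with $\mathsf B$ as the fixed matrix. It shows that the limits of $(\mathsf B,X_r)$ and of $(\mathsf B,\mathsf A)$ generate isomorphic algebras. So $W^*(a,b)\cong L(F_2)$.

If $\mu$ has no pinch, Lemma 5 allows us to take $r=0$ in the second claim of Lemma 6. This gives a solution of (1.4), with $W^*(a,y_1)=W^*(a,S)$ and with $(a,y_1)$ distributed as the master field. The estimates on $D$ apply to any two solutions of (5.1) with laws $\rho_t$, so they also prove uniqueness.

The path $\rho_t$ does not depend on the subsequence (sec. 1.3), and it determines $v_t$ by (2.5). By uniqueness for the two flows used above, the law of $(a,b)$ does not depend on the subsequence either.

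Finally, $\tau$ generates a factor, so it is an extreme tracial state. It is the barycentre of every limiting distribution of the random traces in (1.2). These distributions are therefore point masses, and the convergence holds in probability. ∎

*Remark.* Suppose ${\rm supp}\,\mu$ is connected and ${\rm supp}\,\nu$ is not. Then $b\notin C^*(a,S)$, because this algebra embeds in the reduced $C^*$-algebra of $F_2$ and so has no non-trivial projection [15]. The singularities of sec. 4 thus cannot be avoided by a better choice of the change of variables.

## 6. Generalizations and extensions

Let $T$ be a tree with $n\ge2$ vertices. Consider matrices $M_k=U_kA_kU_k^\dagger$, where the $A_k$ are Hermitian and uniformly bounded, with limiting spectra $\mu_k$. Give the $U_k$ the weight
$$\exp\sum_{kl\in T}\frac N{s_{kl}}\,{\rm Tr}\,M_kM_l ,$$
with arbitrary real $s_{kl}\ne0$.

**Theorem 3.** *Suppose every $\mu_k$ is thick and has no pinch. Then $(M_1,\dots,M_n)$ converges in probability, in joint moments, to a tuple which generates $L(F_n)$. Its law depends only on $T$, the $\mu_k$ and the $s_{kl}$.*

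*Proof.* We use induction on $n$, starting from a single matrix. Let $n$ be a leaf, attached to $l$, and absorb $s_{ln}$ into $M_n$. Integrating out $U_n$ gives a constant, so the other matrices form the model on the smaller tree. Given these matrices, $M_n$ has the law defined by (1.1) with source $M_l$.

Run the flow of sec. 5.1 with $r=0$ and $X_0=M_l$. It transports the conditional law given $M_1,\dots,M_{n-1}$. In the limit, Lemmas 5 and 6 give $W^*(m_l,m_n)=W^*(m_l,S)$.

The matrix $\Gamma$ in (5.3) is independent of $M_1,\dots,M_{n-1}$. So $S$ is free from $m_1,\dots,m_{n-1}$, and
$$W^*(m_1,\dots,m_n)=W^*(m_1,\dots,m_{n-1})*W^*(S).$$
The element $m_n$ is determined by (1.4). Convergence in probability follows from factoriality, as in sec. 5.3. ∎

Consider now a Hermitian multi-matrix model with weight
$$\exp N\,{\rm Tr}\Big(-\sum_k\mathcal V_k(M_k)+\sum_{kl\in T}M_kM_l/s_{kl}\Big).$$
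Suppose that the norms stay bounded with probability tending to one, and that the spectral measures converge in probability to thick measures with no pinch. Conditioning on the spectra reduces the model to Theorem 3, so its master field generates $L(F_n)$.

This applies to the two-matrix model, and thus to the Ising model on random graphs, whenever both limiting densities are positive inside their cuts and have square-root edges. The potentials need not be convex, and the number of cuts is arbitrary.

## 7. Summary of results

For thick spectra, the master field of (1.1) generates $L(F_2)$ at every real coupling. This includes the couplings at which two parts of Matytsin's fluid touch. If $\mu$ also has no pinch, equation (1.4) expresses the master field, invertibly, in terms of $a$ and one free semicircular variable. Trees of matrices whose spectra are thick with no pinch give $L(F_n)$.

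We have not treated spectra with atoms, or densities which vanish linearly or faster, as happens at critical points of matrix models. In the latter case the boundary of the fluid may contain straight segments, and the classification of sec. 4.1 no longer applies. It is natural to expect that $W^*(a,b)\cong W^*(a)*W^*(b)$ for all compactly supported spectra, but we have not proved this.
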